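# High Dimension Replaces Side Payments: Approximate-Core Equivalence in Large Bayesian Federations with Spiked Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Once federated clients have seen their data, there may be no stable way to group them. If sharing helps in one direction and hurts in another, every partition of three clients can be blocked. We study what happens in large federations, under a Gaussian hierarchy with known spiked covariances. On a block of fixed dimension, the covariances may differ across clients, fail to commute and conflict. The remaining directions have a common bounded covariance shape and favor sharing for every client. Each coalition uses one precision-weighted estimate, clients know the federation-wide estimate, and no money is available. Stability allows switching costs whose average tends to zero.

Suppose that a growing number of the remaining directions have variance of order one, and that the number of clients grows faster than their total variance. We prove that stable partitions exist. We also prove that all of them give almost every client the same limiting payoff: its marginal contribution to an optimal grouping. For identical nondegenerate covariances, the models are determined as well. With isotropic noise, a client keeps its own estimate on the principal components whose variance exceeds twice the noise, and shares all others. The proof shows that a coalition can imitate side payments through its choice of members alone. Neither growth condition can be dropped.

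## 1 Introduction

A client may want to share part of a model and keep the rest. A federation in which each group trains one common model does not offer that choice. The client can only choose its partners. We ask whether self-interested clients can then settle on a grouping, and which models they end up with.

Model-sharing games first treated this question with errors averaged over all possible data (Donahue & Kleinberg, 2021a;b). The FedBHG paper (Anonymous, 2027) poses it for posterior risk, after the data are observed. It constructs a stable partition when each client's covariance directions all favor sharing or all favor local estimation. It also finds two obstacles. Conflicting directions can leave three clients with no stable partition, and disclosing all summaries can break up a pool. It leaves open how typical these failures are and whether stable outcomes are unique.

We study large federations in which both obstacles are present. The covariances are arbitrary on a fixed number of directions, which we call the *head*. In the many other directions, the *bulk*, they have a common shape and noise exceeds heterogeneity. We call a sequence of partitions asymptotically stable if switching costs with vanishing average deter every deviation.

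Our main theorem gives both existence and uniqueness. Each client has a price, equal to its marginal contribution to the best grouping of the population. Suppose the bulk has a growing number of directions with variance of order one, and the number of clients grows faster than its total variance. Then asymptotically stable partitions exist, and every one of them gives almost every client its price, in the form of reduced risk. When clients have identical nondegenerate head covariances, their models converge to an explicit projection of their own summaries. Coalition formation thus produces partial personalization, although no coalition is allowed to personalize.

Theorems of this kind are classical for markets (Debreu & Scarf, 1963), where agents compensate one another with goods. Our clients have nothing to trade. The main step is to show that the bulk serves as a currency. Moving a common estimate by $\eta$ in one bulk coordinate costs the average member at most $\eta^2$. It changes the risk by order one for a member whose posterior mean in that coordinate is of order $1/\eta$. A coalition that selects its members by that coordinate can therefore redistribute risk almost for free. An incumbent partition may defend against this in a few coordinates, but it cannot do so in all of them.

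Both growth conditions matter. With one bulk direction, some asymptotically stable partitions favor half of the clients at the expense of the rest. With too few clients, no partition delivers the limiting models. Section 6 collects the limits of our results.

## 2 Bayesian participation in a large federation

**Summaries and common actions.** We use the general-covariance model of Anonymous (2027). Independently for $i\in[M]$,

$$\theta_i\mid\mu\sim\mathcal N(\mu,\Sigma),\qquad Y_i\mid\theta_i\sim\mathcal N(\theta_i,N_i).\tag{1}$$

Here $\theta_i$ is client $i$'s mean gradient at a checkpoint and $Y_i$ is its summary. The covariances are known, and clients place a flat prior on $\mu$. With $W_i=\Sigma+N_i$, all members of a coalition $S$ use

$$q_S=\Big(\sum_{i\in S}W_i^{-1}\Big)^{-1}\sum_{i\in S}W_i^{-1}Y_i .$$

Probabilities refer to sampling with $\mu$ fixed, and limits are taken as $M\to\infty$.

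**Assumption 2.1 (Spiked covariances).** *The covariances have the block form*

$$\Sigma=\Sigma_0\oplus K,\qquad N_i=N_{0i}\oplus v_iK.\tag{2}$$

*The head dimension $p\ge0$ and the matrix $\Sigma_0\succ0$ are fixed. The types $(N_{0i},v_i)$ are i.i.d. from a fixed law with compact support in $\{N_0\succ0,\ v>1\}$. The bulk matrix $K\succ0$ may depend on $M$ and has bounded operator norm. With $D=\operatorname{tr}K$:*

- **(H)** *for some fixed $\kappa>0$, the number of eigenvalues of $K$ above $\kappa$ tends to infinity;*
- **(L)** $M/D\to\infty$.

An example is $K=I_D$ with $D\to\infty$ and $D=o(M)$. We assume neither direction agreement nor commutation in the head. We write vectors as $q=(q',q'')$, with head $q'$ and bulk $q''$.

**Information and gains.** Clients compare $R_i(q)=\mathbb E[\|q-\theta_i\|^2\mid Y_{[M]}]$. This is the all-data comparison of Anonymous (2027, Definition B.16), rather than the union-conditioned comparison of that paper's main theorems. The posterior mean is

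$$\mathbf A_iY_i+(I-\mathbf A_i)q_{[M]},\qquad \mathbf A_i=\Sigma W_i^{-1}=A_i\oplus b_iI,\qquad b_i=\frac1{1+v_i}<\frac12 .$$

A client therefore needs only its own summary and the broadcast estimate $q_{[M]}$. Proposals and votes that depend on the summaries tell it nothing further about $\theta_i$.

The game is translation invariant, so we set $\mu=0$. Put $m_i=\mathbf A_iY_i$ and $r_i=(I-\mathbf A_i)q_{[M]}$. The *gain* from using $q$ instead of the population mean is

$$U_i(q)=R_i(0)-R_i(q)=g_i(q)+2\langle q,r_i\rangle,\qquad g_i(q)=2\langle q,m_i\rangle-\|q\|^2.\tag{3}$$

The vectors $r_i$ tend to zero. We split $g_i=g_i'+g_i''$ into head and bulk terms.

**Stability.** A partition $\pi$ is *$\varepsilon$-stable* if there are switching costs $\varepsilon_i\ge0$, with average at most $\varepsilon$, such that no nonempty $S$ satisfies

$$U_i(q_S)>U_i(q_{\pi(i)})+\varepsilon_i\quad\text{for all }i\in S.$$

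A sequence of partitions is *asymptotically stable* if it is $\varepsilon_M$-stable with $\varepsilon_M\to0$ in probability. Partitions and costs may depend on all the data. Coalitions of every size may deviate. Exactly stable partitions are included, with $\varepsilon=0$.

## 3 Stable sharing: from conflicting directions to prices

We first define the prices and state the main theorem. We then explain why no money is needed, identify the resulting models, and test the growth conditions.

### 3.1 The price of a client

Let $\xi_i=(A_i,m_i')$. These pairs are i.i.d. with a law that does not depend on $M$, and $\xi$ denotes a generic copy. Define

$$F(A,m)=2\langle A^{-1}m,m\rangle-\|A^{-1}m\|^2 .$$

Write $\bar\xi_S$ for the average over $S$, $b_S=\sum_Sb_i$ and $Z_S=\sum_Sm_i''$. Since $q_S=(\sum_S\mathbf A_i)^{-1}\sum_Sm_i$, we have $q_S''=Z_S/b_S$ and

$$V(S):=\sum_{i\in S}g_i(q_S)=|S|\,F(\bar\xi_S)-(|S|-2b_S)\|q_S''\|^2 .\tag{4}$$

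The bulk term is never positive. A grouping of the population is described by the group mean $c$ of a random client, so the natural benchmark for the average gain is

$$\mathrm{Val}=\max\{\mathbb EF(c):\ \mathbb E[\xi\mid c]=c\},\tag{5}$$

where the maximum is over joint laws of $(\xi,c)$. For $c=(\bar A,\bar m)$ and $a=\bar A^{-1}\bar m$, the tangent plane to $F$ at $c$ is

$$\ell_c(A,m)=\big(2\langle a,m\rangle-\|a\|^2\big)+2\big\langle\bar m-a,\ \bar A^{-1}(m-Aa)\big\rangle.\tag{6}$$

The first term is a client's own gain from joining a large group with mean $c$. The second is the effect of its data on the other members.

**Lemma 3.1 (Prices).** *The maximum in (5) is attained. Fix a maximizer $c$, let $u=\sup\{\ell_{c_1}:c_1\in\operatorname{supp}c\}$, and put $u_i=u(\xi_i)$.*

1. *Almost surely $u(\xi)=\ell_c(\xi)$. This variable has all moments and mean $\mathrm{Val}$.*
2. *Almost surely, $|S|F(\bar\xi_S)\le\sum_{i\in S}u_i$ for every nonempty $S$.*
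3. *For each $\delta>0$, some finite-valued function $L$ of $c$ satisfies $\mathbb E|u(\xi)-\ell_{c_L}(\xi)|\le\delta$, where $c_L=\mathbb E[\xi\mid L]$.*

Problem (5) is a moment persuasion problem, and the lemma is a version of known duality for such problems (Dworczak & Kolotilin, 2019; Kramkov & Sîrbu, 2023). Appendix B gives a proof, because our state is unbounded and $F$ is not quadratic.

### 3.2 Stable partitions pay these prices

**Theorem 3.2 (Approximate-core equivalence without money).** *Under Assumption 2.1 and all-data comparisons, the following statements hold in probability.*

**(a) Existence.** *There are partitions with*

$$\frac1M\sum_i|U_i(q_{\pi(i)})-u_i|\to0.$$

*Every such sequence is asymptotically stable, even if deviating coalitions may use side payments. Its average gain is within $o(1)$ of the maximum over all partitions.*

**(b) Uniqueness.** *In every asymptotically stable sequence, all but $o(M)$ clients satisfy*

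$$U_i(q_{\pi(i)})=u_i+o(1),\qquad \|q''_{\pi(i)}\|=o(1).$$

*Moreover, the grouping is asymptotically optimal in (5):*

$$\frac1M\sum_{S\in\pi}|S|F(\bar\xi_S)\to\mathrm{Val}.\tag{7}$$

Applying (a) to one maximizer and (b) to another shows that $u(\xi)$ does not depend on the maximizer, up to a null set.

### 3.3 Why is no money needed?

The second term of (6) is a payment among group members. The next result implements any such payment through membership alone.

**Proposition 3.3 (Payments through membership).** *Under Assumption 2.1, let $L$ be a finite label and $\tau$ a square-integrable payment with $\mathbb E[\tau\mid L]=0$. Both are fixed functions of a client's type, head summary and independent randomness. Put $a_L=\mathbb E[A\mid L]^{-1}\mathbb E[m'\mid L]$. There are partitions for which, in probability,*

$$\frac1M\sum_i\|q_{\pi(i)}-(a_{L_i},0)\|^2\to0,\qquad \frac1M\sum_i\big|U_i(q_{\pi(i)})-g_i'(a_{L_i})-\tau_i\big|\to0 .$$

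*Proof idea.* Assign each client to a bulk coordinate $j$ in which $m''_{ij}\approx b_i\eta+\tau_i/(2\eta)$. Group the clients by label and assigned coordinate. A group's estimate in its coordinate is then close to $\eta$, which adds about $\tau_i-(1-2b_i)\eta^2$ to member $i$'s gain. Appendix C gives the proof and deduces Theorem 3.2(a). □

Part (b) is harder, because a blocking coalition must respond to payoffs that can depend on every coordinate. Appendix D takes three steps. A Bessel inequality finds a coordinate that is nearly uncorrelated with those payoffs. A deletion argument turns the resulting selection into a coalition in which every member gains. Finally, slightly overweighting underpaid clients produces a first-order surplus at a second-order cost, so almost no client can be underpaid.

### 3.4 Which models do stable coalitions use?

Suppose all clients have the same head noise $N_0$. Put

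$$W=\Sigma_0+N_0,\qquad A=\Sigma_0W^{-1},\qquad \Gamma=W^{1/2}(A+A^\top-I)W^{1/2}.$$

Let $\Pi$ be the orthogonal projection onto the positive eigenspace of $\Gamma$, and let $P=W^{1/2}\Pi W^{-1/2}$.

**Corollary 3.4 (Stability forces partial personalization).** *In the setting of Theorem 3.2, suppose $N_{0i}=N_0$ for all $i$ and $\Gamma$ is nonsingular. In every asymptotically stable sequence, all but $o(M)$ clients satisfy*

$$\big\|q_{\pi(i)}-\mu-\big(P(Y_i'-\mu'),\,0\big)\big\|=o(1)\tag{8}$$

*in probability. If $\Sigma_0$ and $N_0$ commute, $P$ is the orthogonal projection onto the positive eigenspace of $\Sigma_0-N_0$.*

*Proof.* Let $x_i=W^{-1/2}Y_i'$, which is standard Gaussian, and let $\Gamma_+=\Gamma\Pi$. A group whose mean of $x$ is $\bar x$ has $F=\bar x^\top\Gamma\bar x\le\bar x^\top\Gamma_+\bar x$. Jensen's inequality gives $\mathrm{Val}\le\operatorname{tr}\Gamma_+$, and grouping by $\Pi x$ attains this bound. Lemma 3.1(1) then gives $u_i=x_i^\top\Gamma_+x_i$. For every coalition,

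$$\sum_{i\in S}u_i-|S|F(\bar\xi_S)=\sum_{i\in S}(\bar x_S-\Pi x_i)^\top|\Gamma|\,(\bar x_S-\Pi x_i).$$

By (7), the sum over $S\in\pi$ is $o(M)$. Since $|\Gamma|\succ0$ and $q_S'=W^{1/2}\bar x_S$, this proves the head part of (8). Theorem 3.2(b) gives the bulk part. In the commuting case, $\Gamma=\Sigma_0-N_0$. □

With noise $vI$, the limit (8) is hard-thresholded principal component analysis. Each client keeps the components of its summary whose population variance exceeds $2v$.

The three-client counterexample of Anonymous (2027, Theorem 3.5) has $\Sigma_0=I_2$ and $N_0=\operatorname{diag}(1/100,100)$. A large federation with this head has asymptotically stable partitions. In all of them, almost every client keeps its own first coordinate and shares everything else.

For $p=0$, Theorem 3.2(b) says that almost every client receives the estimate of the grand pool, up to $o(1)$. This is a uniqueness statement for the scalar model, when every client strictly favors pooling.

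**Remark 3.5 (Unequal clients gain from mixing).** Applying the half-threshold separately to each client and direction does not give the prices in general. Take $p=1$ and two types, with shrinkage coefficients $a>1/2$ and $\tilde a\ne a$. That rule gives a client of the second type with head summary $y\ne0$ the gain $(2\tilde a-1)_+y^2$. If the rule were optimal, this client's price would be at least

$$\ell_{(a,aq)}(\tilde a,\tilde ay)=\frac{2\tilde a(2a-1)}a\,qy-\Big(1-\frac{2\tilde a(1-a)}a\Big)q^2$$

for every $q$. This expression is positive for small $q$ of the sign of $y$. At $q=y$ it equals $(2\tilde a-1)y^2$ and has derivative $2y(\tilde a/a-1)\ne0$. Its supremum therefore exceeds the gain under the rule, contradicting Lemma 3.1(1).

### 3.5 The boundary: few directions or few clients

**Proposition 3.6 (Both growth conditions are needed).**

1. *Take $p=0$, a one-dimensional bulk $K=1$, and $v_i=3$, so that only (H) fails. All prices are zero. Yet some asymptotically stable sequence gives almost every client with $Y_i<0$ the gain $Y_i^2/16+o(1)$.*
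2. *In the setting of Corollary 3.4, suppose $P\ne0$ and replace (L) by $M=O(D)$. For some $\delta>0$, with probability tending to one, no partition makes the error in (8) at most $\delta$ for half of the clients. This remains true if $q_{[M]}$ replaces $\mu$ in (8).*

Appendix E contains the proof.

## 4 Related work

Anonymous (2027) supplies the model, the aggregation rule and the centroid identity behind (4). Donahue & Kleinberg (2021a;b) study stability and efficiency before the data are drawn. Hasan (2026) and Ni et al. (2026) obtain stability or least-core guarantees with explicit payments. Partial personalization is usually a design choice (Mishchenko et al., 2023). We know of no earlier core-equivalence theorem for model sharing.

Core convergence originates in exchange economies (Debreu & Scarf, 1963; Aumann, 1964), and extends to clubs whose members also trade private goods (Ellickson et al., 1999). Approximate cores of large games are nonempty under broad conditions (Wooders, 1983; Kaneko & Wooders, 1986). Those existence theorems use a fixed space of player types, whereas our dimension may grow almost as fast as the population. Our switching costs are an analogue, without transfers, of the cost of stability of Bachrach et al. (2009). For matching without money, Braverman et al. (2026) prove convergence for the rejective core, a refinement of the core. We use ordinary blocking. Jackson & Sonnenschein (2007) show that linking many decisions can replace money in mechanism design. Their construction uses quotas on reports, while ours uses coalition membership under a fixed aggregation rule.

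The population problem (5) and its Gaussian solution have close precedents. Its price duality is developed by Dworczak & Kolotilin (2019), and Kolotilin et al. (2025) connect persuasion with matching under peer effects. The linear solution for Gaussian states and quadratic objectives appears in Tamura (2012) and Kramkov & Sîrbu (2023); see also Malamud & Schrimpf (2021). Kramkov and Sîrbu note the connection with principal components, and our Appendix B follows their first-variation argument. What is new here is that a finite game with neither a planner nor transfers implements this solution and forces its payoffs.

## 5 Discussion and conclusion

In large federations with spiked covariances, conflicting directions do not prevent approximate stability. Stability instead determines almost every client's payoff. For identical nondegenerate covariances, it also determines which directions are personalized. The reason is that many noise-dominated directions make risk transferable.

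## 6 Limitations

We prove existence with vanishing average switching costs, and we do not prove that exactly stable partitions exist. The uniqueness statement applies to them whenever they do. The results are asymptotic, and the proofs use rare values of bulk coordinates, so the implied constants are large.

The covariances are known, the head is fixed, and every client favors sharing in the bulk. Prices are of order one, while total posterior risk is of order $D$; all our errors are measured on the first, finer scale. Union-conditioned comparisons, strategic reporting and multi-round training are not covered.

## A Conventions and sampling estimates

Constants $C$ depend only on the fixed model unless stated otherwise. Choose $\gamma>0$ with $\gamma\le b_i\le(1-\gamma)/2$. Averages of the $A_i$ have uniformly bounded inverses, since each is $\Sigma_0$ times an average of uniformly positive definite matrices.

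To prove convergence in probability, it suffices to prove it along a further subsequence of any subsequence. By (H) and the pigeonhole principle, we may thus assume that a growing number of eigenvalues of $K$ converge uniformly to one positive value. Rescaling all summaries makes that value one, and multiplies gains and prices by a common constant. After a rotation, $K$ is diagonal and $K_{jj}\to1$ for each fixed $j$. Write

$$m_i''=\sqrt{b_i}\,w_i,\qquad w_i=K^{1/2}z_i.$$

The $z_i$ are standard Gaussian and independent of types, heads and labels.

**(S1) All coalition sums.** Put $\lambda_s=\log(eM/s)$, so that $s\lambda_s$ is increasing and at most $M$. With probability tending to one, every set $S$ of size $s\ge1$ satisfies

$$\Big|\,\|Z_S\|/\sqrt{b_S}-\sqrt D\,\Big|\le C\sqrt{s\lambda_s},\tag{9}$$

and hence

$$\|Z_S\|^2\le Cs(D+s\lambda_s)\le CsM.\tag{10}$$

Indeed, $Z_S/\sqrt{b_S}\sim\mathcal N(0,K)$. Gaussian concentration bounds the failure probability for one set by $2(eM/s)^{-2s}$, and there are at most $(eM/s)^s$ sets of size $s$. Only the last inequality of (10) uses (L). The case $s=1$ gives $\sum_i\|m_i''\|^2=o(M^2)$.

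**(S2) Independently chosen sets.** Let $T$ contain a constant fraction of the clients and be chosen independently of the $z_i$. Then $Z_T/|T|\to0$, by (L). Also $|T|^{-1}\sum_Tw_iw_i^\top-K\to0$ in operator norm. This follows from the bound $C(\sqrt{\|K\|D/n}+D/n)$ on the expected error of the sample covariance of $n$ Gaussian vectors (Koltchinskii & Lounici, 2017). In particular, for large $M$,

$$\sum_{i\in T}\langle a,m_i''\rangle^2\le C|T|\,\|a\|^2\quad\text{for all }a.\tag{11}$$

The same statements hold for the coordinates after the first $J$, if $T$ is independent of those coordinates.

**(S3) Averages.** The law of large numbers applies to any fixed integrable function of a client's type, head, label and finitely many $z_{ij}$. Moreover $\bar r:=\max_i\|r_i\|\to0$, since $\mathbb E\|q_{[M]}\|^2\le C(1+D)/M$.

**(S4) A Bessel inequality.** For a bounded rational interval $O$ with standard Gaussian mass $p_O>0$, let $\varphi_O=\mathbf 1_O/p_O-1$. A superscript $-j$ deletes bulk coordinate $j$. For fixed $J$, with probability tending to one, all $a\in\mathbb R^M$ satisfy

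$$\sum_{j\le J}\Big\|\frac1M\sum_ia_i\varphi_O(z_{ij})\,(1,w_i^{-j})\Big\|^2\le\frac{C_O}M\sum_ia_i^2,\tag{12}$$

where $C_O$ does not depend on $J$.

To prove this, write $\varphi=\varphi_O$. It suffices to bound the empirical second-moment matrices of three families of variables.

- For $(\varphi(z_j))_{j\le J}$, the matrix converges to $\mathbb E\varphi^2\,I$.
- For $(\varphi(z_j)z_k)_{j\ne k\le J}$, two variables are uncorrelated unless they have the same unordered index pair. The limit therefore has norm at most $2\mathbb E\varphi^2$.
- For $(\varphi(z_j)w_k)_{j\le J<k}$, split the clients by the $2^J$ values of $(\varphi(z_{ij}))_{j\le J}$ and apply (S2) to each class. The matrix is within $o(1)$ of $\mathbb E\varphi^2\,I_J\otimes K_{>J}$ in operator norm.

We use only countably many instances of (S1)–(S4). Along a further subsequence they all hold almost surely, together with $\varepsilon_M\to0$ when a stable sequence is given. Appendices C and D fix such an outcome.

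## B Proof of Lemma 3.1

**Reweighting.** Let $\xi=(A,m)$ have any law with mean $c$, and let $f$ be a random variable with $|f|\le t\le1/2$. Then

$$\Big|\mathbb E[1+f]\;F\Big(\frac{\mathbb E[(1+f)\xi]}{\mathbb E[1+f]}\Big)-\mathbb E[(1+f)\ell_c(\xi)]\Big|\le Ct^2\,\mathbb E\|m\|^2.\tag{13}$$

Indeed, reweighting moves the mean of $A$ by $O(t)$ and the mean of $m$ by $O(t\,\mathbb E\|m\|)$. The second derivative of $F$ in direction $(\dot A,\dot m)$ is $O(\|\dot m\|^2+\|m\|^2\|\dot A\|^2)$. Taylor's theorem gives (13).

**Attainment.** By Jensen's inequality, the fourth moments of $c$ are uniformly bounded over feasible laws. These laws are therefore tight, and both $c$ and $F(c)$ are uniformly integrable. The constraint says that $\mathbb E[(\xi-c)\psi(c)]=0$ for bounded continuous $\psi$, so it passes to weak limits. Hence a maximizer exists.

**First variation.** Take $\psi(\xi,c)\in[0,1]$ with $\mathbb E\psi>0$. With probability $t\psi$, move a client from its group to one new group. The new group means are feasible in (5). Applying (13) conditionally on $c$, their value is at least

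$$\mathrm{Val}-t\,\mathbb E[\psi\,\ell_c(\xi)]+t\,\mathbb E\psi\;F\big(\mathbb E[\psi\xi]/\mathbb E\psi\big)-Ct^2 .$$

Optimality and $t\to0$ give

$$F\Big(\frac{\mathbb E[\psi\xi]}{\mathbb E\psi}\Big)\le\frac{\mathbb E[\psi\,\ell_c(\xi)]}{\mathbb E\psi}.\tag{14}$$

By homogeneity, (14) holds for every bounded $\psi\ge0$ with $\mathbb E\psi>0$.

**Part 1.** Let $(\xi_0,c_0)$ lie in the support of $(\xi,c)$, and let $c_1\in\operatorname{supp}c$. Choose $\psi$ to put weight $s$ on a small neighborhood of $(\xi_0,c_0)$, and weight $1-s$ on the event that $c$ is near $c_1$. As the neighborhoods shrink, (14) becomes

$$F\big((1-s)c_1+s\xi_0\big)\le(1-s)F(c_1)+s\,\ell_{c_0}(\xi_0).$$

Differentiating at $s=0$ gives $\ell_{c_1}(\xi_0)\le\ell_{c_0}(\xi_0)$. Thus $u(\xi_0)=\ell_{c_0}(\xi_0)$. The moment claims follow from the quadratic growth of (6) and from $\mathbb E[\ell_c(\xi)\mid c]=F(c)$.

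**Part 2.** Draw $c_i$ from its conditional law given $\xi_i$. Almost surely each $(\xi_i,c_i)$ is in the support. Apply (14) with equal weights on shrinking neighborhoods of these points for $i\in S$.

**Part 3.** Let $L$ run through refining finite partitions that generate $\sigma(c)$. Then $c_L=\mathbb E[c\mid L]\to c$ almost surely, with bounded moments. Hence $\ell_{c_L}(\xi)\to u(\xi)$ in $L^1$. □

## C Existence

**Proof of Proposition 3.3.** Fix a rational $\eta>0$ and an integer $J\ge2$. Put $\zeta_i=b_i\eta+\tau_i/(2\eta)$. Let $j(i)$ minimize $|\sqrt{b_i}z_{ij}-\zeta_i|$ over $j\le J$, and group the clients by $(L_i,j(i))$. Define

$$y_i=\sqrt{b_i}\,z_{i,j(i)},\qquad t_i=\sqrt{b_i}\sum_{j\le J}z_{ij},\qquad \eta_l=\frac{\mathbb E[y\mid L=l]}{\mathbb E[b\mid L=l]}.$$

By symmetry of the $J$ coordinates, $j(i)$ is uniform and independent of $(\xi_i,b_i,L_i,\tau_i,y_i,t_i)$. Also $\mathbb E[t\mid L]=0$. By (S2) and (S3), the estimate of group $(l,j)$ therefore approaches, in norm, the vector with:

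- head $a_l$;
- entry $\eta_l$ in bulk coordinate $j$;
- entry $-\eta_l/(J-1)$ in each of the other first $J$ bulk coordinates;
- zeros elsewhere.

There are finitely many groups. By (11) and (S3), up to an error of average size $o(1)$, a member's gain is

$$g_i'(a_l)+2\eta_ly_i-\frac{2\eta_l(t_i-y_i)}{J-1}-\frac{J\eta_l^2}{J-1}.$$

As $J\to\infty$, $y\to\zeta$ in $L^2$, since the minimum distance decreases to zero and is dominated by its value at $J=1$. Hence $\eta_l\to\eta$, using $\mathbb E[\tau\mid L]=0$. Since $\mathbb Et^2\le J$, the displayed gain converges in $L^1$ to $g'(a_L)+\tau-(1-2b)\eta^2$. Taking $\eta$ small and then $J$ large makes both limiting errors in the proposition arbitrarily small. A partition minimizing their sum proves the claim. □

**Proof of Theorem 3.2(a).** Take $L$ from Lemma 3.1(3), and let $\tau=\ell_{c_L}(\xi)-g'(a_L)$. Both terms have conditional mean $F(c_L)$, so $\mathbb E[\tau\mid L]=0$. Proposition 3.3 and $\delta\to0$ give partitions with average error $o(1)$.

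For any $S$, Equations (3) and (4) and Lemma 3.1(2) give

$$\sum_SU_i(q_S)\le\sum_Su_i-\gamma|S|\|q_S''\|^2+2\bar r|S|\big(\|q_S'\|+\|q_S''\|\big)\le\sum_S(u_i+e_i),\tag{15}$$

where $e_i=C\bar r\|m_i'\|+\bar r^2/\gamma$ has average $o(1)$. Set $\varepsilon_i=|U_i(q_{\pi(i)})-u_i|+e_i$. By (15), no coalition gains in total more than its total switching cost. This excludes deviations with or without side payments. Summing (15) over the groups of any partition proves optimality. □

## D Uniqueness

Fix an asymptotically stable sequence and put $h_i=U_i(q_{\pi(i)})+\varepsilon_i$. No coalition $S$ has $U_i(q_S)>h_i$ for all its members.

### D.1 Removing dissatisfied members

**Lemma D.1 (Deletion).** *Let $(f_i)_{i\in S}$ be vectors, $1\le n\le|S|$ and $B>0$. Suppose $\|\sum_{S\setminus X}f_i\|^2\le2nB$ for every $X\subseteq S$ of size $n$. Then deleting fewer than $n$ members leaves a set $T$ with $\langle\sum_Tf_k,f_i\rangle\ge-B$ for all $i\in T$.*

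*Proof.* Repeatedly delete a member that violates the conclusion. Each deletion increases the squared norm of the sum by more than $2B$. After $n$ deletions it would exceed $2nB$. □

### D.2 A few clients cannot subsidize the rest

Individual losses can be of order $D$. We must show that a vanishing fraction of clients cannot finance gains for everyone else.

**Lemma D.2 (Accounting).** *There is a set $I$ of $M-o(M)$ clients such that*

$$\sum_{i\in I}(-h_i-H)_+\le CM/H\quad\text{for all }H\ge1,\tag{16}$$

$$\sum_{i\in I}\Big(h_i+\frac\gamma4\|q''_{\pi(i)}\|^2\Big)\le\sum_{S\in\pi}|S|F(\bar\xi_S)+o(M)\le\sum_{i\in I}u_i+o(M).\tag{17}$$

*In particular, $\sum_I|h_i|\le CM$.*

*Proof.* Put $\Lambda=M/D\to\infty$.

*Step 1: few clients have large losses.* We claim that

$$\#\{i:h_i<-H\}\le CM/H^2\quad\text{for }1\le H\le\Lambda.\tag{18}$$

Discard from this set the clients with $\|m_i'\|^2>\beta_0H$, where $\beta_0$ is a small constant. By the fourth moment, there are $O(M/H^2)$ of them. Suppose $s\ge1$ clients remain. By (10), Lemma D.1 applies with $f_i=m_i''$, $n=\lceil s/2\rceil$ and $B=C(D+s\lambda_s)$. It leaves a set $T$ of size at least $s/2$, all of whose members satisfy

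$$U_i(q_T)\ge2\langle q_T,m_i\rangle-2\|q_T\|^2-\bar r^2\ge-C\beta_0H-C(D/s+\lambda_s).$$

Choose $\beta_0$ with $C\beta_0\le1/2$. Since $T$ does not block, $H\le C(D/s+\lambda_s)$. Thus $s\le CD/H$ or $s\le eMe^{-H/C}$. Either bound proves (18), because $D\le M/H$.

Let $X=\{i:h_i<-\Lambda\}$, so $|X|\le CM/\Lambda^2$. Call a group $S\in\pi$ *good* if $|S\cap X|\le\beta|S|$, for a small constant $\beta$. Let $I$ consist of the members of good groups outside $X$. Then $|I^c|\le|X|/\beta=o(M)$. Integrating (18) from $H$ to $\Lambda$ gives (16).

*Step 2: bulk gains.* Consider a good group $S$, with $s=|S|$, $n=|S\cap X|$ and $q=q_S''$. By (9), $D/s\le C(\|q\|^2+\lambda_s)$. Therefore

$$\lambda_s=\log(e\Lambda)+\log(D/s)\le C\log\Lambda+\tfrac12(\|q\|^2+\lambda_s).$$

It follows that $D/s+\lambda_s\le C(\|q\|^2+\log\Lambda)$. By (10),

$$\|Z_{S\cap X}\|^2\le Cn(D+s\lambda_s)\le Cns(\|q\|^2+\log\Lambda).$$

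For small $\beta$, this gives

$$\begin{aligned}\sum_{S\setminus X}g_i''(q)&=-(s-n-2b_S)\|q\|^2-2\langle q,Z_{S\cap X}\rangle\\&\le-\Big(\frac{3\gamma}4-\beta\Big)s\|q\|^2+\frac{4\|Z_{S\cap X}\|^2}{\gamma s}\le-\frac\gamma2s\|q\|^2+Cn\log\Lambda.\end{aligned}$$

Over all good groups, the last terms sum to at most $C|X|\log\Lambda=o(M)$.

*Step 3: the other terms.* The head gains of all clients sum to $\sum_{S\in\pi}|S|F(\bar\xi_S)$. Jensen's inequality gives $\sum_i\|q'_{\pi(i)}\|^4\le C\sum_i\|m_i'\|^4\le CM$. Thus the head gains, like the $u_i$, have bounded empirical second moment. Omitting $I^c$ changes either sum by $o(M)$. Finally, $2\langle q,r_i\rangle\le\bar r(1+\|q\|^2)$ for any $q$, and $\sum_i\varepsilon_i=o(M)$. These estimates and Lemma 3.1(2) prove (17). □

### D.3 Deviating coalitions can imitate payments

The set and the payments in the next lemma may depend on all the data.

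**Lemma D.3 (Data-dependent payments).** *Fix $\alpha,H,\delta>0$. The following holds for all large $M$. Suppose $|S|\ge\alpha M$, $\|m_i'\|\le H$ and $|\tau_i|\le H$ on $S$, and $\sum_S\tau_i=0$. Then some nonempty $T\subseteq S$ satisfies*

$$U_i(q_T)\ge g_i(q_S)+\tau_i-\delta\quad\text{for every }i\in T.$$

*Proof.* We choose parameters $\eta,\omega,\nu,J$ in this order. Constants may depend on $\alpha,H,\eta,\omega$, but not on $\nu$ or $J$.

Put $q=q_S$, which is bounded by (10), and let $f_i=m_i-\mathbf A_iq$. Then $\sum_Sf_i=0$, and for every nonempty $T$,

$$q_T-q=\Big(\sum_T\mathbf A_i\Big)^{-1}\sum_Tf_i.\tag{19}$$

*Step 1: choose a coordinate.* Take $\eta^2\le\delta/2$ and put $\zeta_i=b_i\eta+\tau_i/(2\eta)$. Cover the possible range of $\zeta_i/\sqrt{b_i}$ by finitely many rational intervals of length $\omega$. Let $O_i$ be one containing $\zeta_i/\sqrt{b_i}$, and let $p_*$ be the least Gaussian mass of an interval in the cover.

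Set $\psi_i^j=(1,\tau_i,f_i^{-j})$. The vectors $f_i'$ are bounded, and $f_i''=\sqrt{b_i}w_i-b_iq''$. For each interval $O$, apply (12) with $a_i$ equal to $\mathbf 1\{i\in S,O_i=O\}$ times $1$, $\tau_i$, $b_i$, $\sqrt{b_i}$ or an entry of $f_i'$. This gives

$$\sum_{j\le J}\bigg(\Big\|\frac1M\sum_{i\in S}\varphi_{O_i}(z_{ij})\psi_i^j\Big\|^2+(q_j'')^2\bigg)\le C.$$

Fix a coordinate $j$ whose term is at most $C/J$.

*Step 2: select members.* Keep each $i\in S$ independently with probability

$$p_*\big(1+\varphi_{O_i}(z_{ij})\big)=\frac{p_*}{p_{O_i}}\mathbf 1\{z_{ij}\in O_i\}.$$

The sum of $\psi_i^j$ over the kept clients has mean within $CM/\sqrt J$ of $p_*(|S|,0,0)$. Its total variance is at most $\sum_S\|\psi_i^j\|^2=o(M^2)$. Given $\nu<p_*\alpha/4$, take $J$ large. Some outcome $S_1$ then satisfies

$$\Big\|\sum_{S_1}\psi_i^j-p_*(|S|,0,0)\Big\|\le\nu M.$$

Since $K_{jj}\to1$ and $b_i<1/2$, every $i\in S_1$ has $|m''_{ij}-\zeta_i|\le\omega$ for large $M$.

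*Step 3: protect every member in the other coordinates.* Let $n=\lceil\nu M\rceil$ and $\bar\nu=\nu\log(e/\nu)$. By (10) and $D=o(M)$, every $X\subseteq S_1$ of size at most $n$ satisfies

$$\Big\|\sum_{S_1\setminus X}(\tau_i,f_i^{-j})\Big\|\le C\nu\sqrt{\log(e/\nu)}\,M.\tag{20}$$

Apply Lemma D.1 to the bulk parts of the $f_i^{-j}$, with $B=C\bar\nu M$. It leaves a set $T$ of size at least $p_*\alpha M/2$.

Put $\Delta=q_T-q$. Equations (19) and (20) give $\|\Delta^{-j}\|\le C\bar\nu$. In the bulk, the matrix in (19) is the scalar $1/b_T$. The conclusion of Lemma D.1, together with the bounds on $m_i'$ and $q$, therefore gives

$$\langle\Delta^{-j},m_i^{-j}\rangle\ge-C\bar\nu\quad\text{for all }i\in T.$$

Hence the coordinates other than $j$ reduce any member's $g_i$ by at most $C\bar\nu$.

*Step 4: make the payment.* Let $e=\sum_Tm''_{ij}/b_T$ be bulk coordinate $j$ of $q_T$. By Step 2 and (20), $|e-\eta|\le\omega/\gamma+C\bar\nu$. For $i\in T$, this coordinate contributes

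$$2e\,m''_{ij}-e^2\ge\tau_i-\eta^2-C_1\omega-C\bar\nu,$$

where $C_1$ depends on $H$ and $\eta$ but not on $\omega\le1$. Its contribution to $g_i(q)$ was at most $C/\sqrt J$, by Step 1. Finally, $U_i(q_T)-g_i(q_T)=o(1)$ uniformly, since $q_T$ is bounded. Choosing $\omega$ small, then $\nu$ small, then $J$ large proves the lemma. □

### D.4 Stability implies stability against transfers

For weights $\rho_i\in[0,1]$, define $V(\rho)$ by replacing each sum in (4) with its $\rho$-weighted version. When $\sum_i\rho_i\ge\alpha M$, the quantity $V(\rho)/M$ is a bounded Lipschitz function of $M^{-1}\sum_i\rho_i(1,b_i,\xi_i,m_i'')$, with constants depending on $\alpha$. By (10) and Cauchy–Schwarz, deleting $O(\nu M)$ clients changes $V$ by $O(\sqrt\nu M)$ for small $\nu$.

**Lemma D.4 (Transfer inequality).** *For fixed $\alpha>0$, uniformly over $\rho\in[0,1]^I$ with $\sum_i\rho_i\ge\alpha M$,*

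$$\sum_i\rho_ih_i\ge V(\rho)-o(M).$$

*Proof.* First consider sets. Suppose that, for some $\delta>0$ and infinitely many $M$, a set $S\subseteq I$ has $|S|\ge\alpha M$ and $\sum_Sh_i\le V(S)-3\delta M$.

Delete the $O(\nu M)$ members with $h_i>1/\nu$ or $\|m_i'\|>1/\nu$. Then apply Lemma D.1 with $f_i=m_i''$, $n=\lceil\nu M\rceil$ and $B=CM/\nu$, as (10) permits. Call the remaining set $S_1$. By (16) with $H=\nu^{-1/2}$, the deletions raise the sum of the $h_i$ by at most $C\sqrt\nu M$. For a small fixed $\nu$, we thus have $|S_1|\ge\alpha M/2$ and

$$\sum_{S_1}y_i\le-2\delta M,\qquad y_i:=h_i-g_i(q_{S_1}).$$

The deletions bound $h_i$ above and $g_i(q_{S_1})$ below. So the $y_i$ are bounded above, uniformly in $M$.

By (11), $\sum_ig_i(q_{S_1})^2\le CM$. With (16), this gives $\sum_{S_1}(-y_i-H)_+\le CM/H$ for $H\ge2$. For a large fixed $H$, the numbers $\max(y_i,-H)$ therefore have average at most $-\delta$ on $S_1$. Subtracting this average produces bounded numbers $\tau_i\ge y_i+\delta$ with sum zero. Lemma D.3, with error $\delta/2$, now gives a coalition $T$ with $U_i(q_T)\ge h_i+\delta/2$ for all its members. This contradicts stability.

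For general weights, form $S$ by keeping each client independently with probability $\rho_i$. The sums that determine $V(S)$ have total variance $o(M^2)$. With probability $1-o(1)$, therefore, $|S|\ge\alpha M/2$ and $V(S)=V(\rho)+o(M)$. In every outcome, $\sum_Sh_i\ge-CM$. Apply the result for sets and take expectations. □

### D.5 Proof of Theorem 3.2(b)

Fix a rational $t\in(0,1/2]$, and take the label $L$ of Lemma 3.1(3) with $\delta=t^2$. For each label $l$ of positive probability, put

$$T_l=\{i\in I:L_i=l\},\qquad \chi_i=\operatorname{sign}(u_i-h_i).$$

Use the weights $\rho_i=(1+t\chi_i)/2$ on $T_l$. They favor the underpaid clients.

Labels are independent of the $z_i$, and $|I^c|=o(M)$. Hence $\bar\xi_{T_l}\to c_l$, and $\|Z_{T_l}\|=o(M)$ by (S2) and (10). Inequality (11) for the full label class gives $\|\sum_{T_l}\chi_im_i''\|\le C|T_l|$. The bulk term of $V(\rho)$ is thus at least $-Ct^2|T_l|-o(M)$. For the head term, apply (13) to the empirical law on $T_l$. Lemma D.4 yields

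$$\sum_{T_l}(1+t\chi_i)h_i\ge\sum_{T_l}(1+t\chi_i)\ell_{c_l}(\xi_i)-Ct^2\sum_{T_l}(1+\|m_i'\|^2)-o(M).$$

Here $C$ does not depend on $t$ or $L$. Sum over the labels and replace $\ell_{c_l}(\xi_i)$ by $u_i$:

$$\sum_I(h_i-u_i)-t\sum_I|h_i-u_i|\ge-Ct^2M-o(M).$$

The first sum is at most $o(M)$, by (17). Therefore

$$\limsup\frac1M\sum_I|h_i-u_i|\le Ct.$$

Since $t$ is arbitrary, $\sum_I|h_i-u_i|=o(M)$. As $\sum_i\varepsilon_i=o(M)$, this proves the claim about gains. Substituting into (17) gives both $\sum_I\|q''_{\pi(i)}\|^2=o(M)$ and (7). □

## E Proof of Proposition 3.6

**Part 1.** Here $m_i=Y_i/4$, and $u=0$ because there is no head. Divide $(0,H]$ into short intervals. For each interval, form one group from all clients with $-Y_i$ in it and three fifths of the clients with $Y_i$ in it. Leave the others alone. A group formed near $\pm y$ has mean close to $-y/4$.

Refine the intervals and increase $H$ slowly with $M$. Then $M^{-1}\sum_i|q_{\pi(i)}-a_i|^2\to0$, where

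$$a_i=Y_i/4\ \text{ if }Y_i<0,\qquad a_i\in\{-Y_i/4,\ Y_i\}\ \text{ if }Y_i>0.$$

A negative client's $a_i$ maximizes $g_i$ and gives it the gain $Y_i^2/16$. A positive client has $g_i(a_i)\ge g_i(Y_i)$ and $\sup_{q\ge Y_i}U_i(q)\le U_i(Y_i)+\bar r^2$. Switching costs of average $o(1)$ therefore ensure two things. No negative client gains from any estimate, and no positive client gains from an estimate $q\ge Y_i$.

A blocking coalition would thus contain only positive clients. Its member with the smallest summary has $q_S\ge Y_i$ and does not gain. So no coalition blocks.

**Part 2.** Inequality (9) holds without (L). Suppose $M\le C_0D$. For small fixed $\nu$, it shows that every $S$ with $|S|\le\nu M$ has $\|q_S''\|^2\ge D/(4\nu M)$. It also gives $(\|q''_{[M]}\|+1)^2\le CD/M$, with $C$ depending on $C_0$. After decreasing $\nu$, every such $q_S''$ is at distance at least one from both $0$ and $q''_{[M]}$.

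For $\delta<1$, a client with error at most $\delta$ must therefore belong to a group larger than $\nu M$. There are at most $1/\nu$ such groups. Within one of them, all clients with error at most $\delta$ have $PY_i'$ in a single ball of radius $\delta$. Some coordinate of $PY_i'$ is a nondegenerate Gaussian. By the Glivenko–Cantelli theorem, every such ball contains at most $(C\delta+o(1))M$ clients. The total fraction is at most $C\delta/\nu+o(1)$, which is below one half for small $\delta$. □
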